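# On Learning Mixtures of Permutations at Nearly Optimal Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mixtures of $k$ Mallows models on $n$ items in which the centers, the parameters, and the weights are unknown, and the parameters may differ. The learner is given only a lower bound $\beta\le 1$ on the parameters and a lower bound $w$ on the weights. For every fixed $\varepsilon\in(0,1]$, we give an algorithm that runs in time $(n/w)^{O(1/\varepsilon)}$, recovers all centers exactly, and clusters the samples, provided the centers are at Kendall distance at least $C_\varepsilon\,\beta^{-2-\varepsilon}\log(2/w)$ from one another. The separation does not depend on $n$, and the exponent of the running time depends on neither $k$ nor $\beta$.

Clustering can be impossible at separation of order $\beta^{-2}\log k$, even when the entire mixture is known. Hence, for $w\ge 1/\mathrm{poly}(k)$, our separation is optimal for clustering up to a factor $O_\varepsilon(\beta^{-\varepsilon})$. With no separation assumption, the algorithm still locates every center to within distance $O_\varepsilon(\beta^{-2-\varepsilon}\log(2/w))$.

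## 1. INTRODUCTION

A population that ranks a common set of items often consists of groups, each with its own consensus ranking and its own level of internal disagreement. A mixture of Mallows models [14] describes this situation. Each group has a center $\sigma_i$ and a parameter $\beta_i$, and it produces a ranking $\pi$ with probability proportional to $\exp(-\beta_i\mathbb K(\pi,\sigma_i))$, where $\mathbb K$ is the Kendall distance. A small parameter means heavy noise.

How different must the groups be before an efficient algorithm can tell them apart? Chierichetti, Dasgupta, Kumar, and Lattanzi [3] began the study of this question. They showed that single-linkage clustering of $t$ samples succeeds at separation of order $n\log(nt)/\beta$. They asked whether separation $\tilde\Theta(\sqrt n/\beta^c)$ suffices for constant $k$ when neither the centers nor the parameters are known, and whether polynomial bounds are possible for arbitrary $k$. Later work settled the case of constant $k$, with algorithms whose cost is at least exponential in $k$.

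### 1.1 Our contributions

We determine the separation needed for polynomial-time clustering, up to an arbitrarily small power of $1/\beta$, for any number of components with weights at least $1/\mathrm{poly}(k)$. In the following, all parameters are at least $\beta\in(0,1]$, all weights are at least $w$, and $\varepsilon\in(0,1]$ is fixed.

- For arbitrarily placed centers, we compute in time $(n/w)^{O(1/\varepsilon)}$ a short list that comes within distance $O_\varepsilon(\beta^{-2-\varepsilon}\log(2/w))$ of every center (Theorem 9).
- If the centers are separated by a constant multiple of this distance, we recover them exactly and cluster the samples (Theorem 10).
- For large $n$, there are uniform mixtures with separation $\Omega(\beta^{-2}\log k)$ on which every classifier errs half of the time (Theorem 11).

The algorithm repeatedly halves the distance $D$ between each center and a current guess $\tau$. Moments of degree about $\log k$ would achieve this, but in $n$ dimensions they cost $n^{\log k}$. Our main step reduces the dimension to $D/\beta^{O(1)}$.

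This step relies on the fact that deviations from $\tau$ are one-sided: a center can only reverse pairs of $\tau$. We build statistics, indexed by sets of pairs, to which all relevant components contribute nonnegatively. The components therefore cannot hide one another by cancellation. A random walk on these sets, biased by the squares of the statistics, reveals roughly where $\tau$ is wrong. We then apply a moment method in the reduced dimension.

At the smallest scale, each step of the walk and each degree of the moments costs a factor $\beta^{-O(1)}$. For fixed $\varepsilon$ we need only about $\log(1/w)/\log(1/\beta)$ of each, so the exponent of the running time stays bounded as $\beta\to0$.

### 1.2 Related work

Awasthi et al. [1] learn mixtures of two Mallows models. Liu and Moitra [11] learn any constant number of components under mild nondegeneracy conditions and $n\ge10k^2$, in polynomial time whose degree grows with $k$. When the parameters are separated from each other, they obtain a fixed polynomial in $n$ times a factor exponential in $k^2$. Mao and Wu [15] obtain sample complexity logarithmic in $n$ for constant $k$ and a known common parameter. These results need no separation between centers, but none is polynomial in $k$. De, O'Donnell, and Servedio [4] obtain time $n^{O(\log k)}$ for other noise models on permutations.

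For the analogous problem on binary strings with a common noise rate, De, Saks, and Tang [5], building on Lovett and Zhang [13], give a polynomial-time algorithm whose exponent grows with the noise.

For spherical Gaussians, the separation threshold is $\sqrt{\log k}$ [16], and Li and Liu [10] reach $\log^{1/2+c}k$ in polynomial time. Polynomial-time density estimation for Gaussian location mixtures appears in the recent preprint [17]. These algorithms concern translates of one noise distribution. Mallows components do not have this form, since the dependence among the ranks changes with both the center and the parameter.

We borrow several ideas. Liu and Moitra [11] use signed test functions on blocks of adjacent items to annihilate components, and in [12] they apply robust statistics to rank vectors. Suppressing distant centers with a filter comes from [13, 5]. Our selection among candidates is a tournament in the style of Birgé [2]. Lemma 7 is a variant of the difference-of-pairs method of Diakonikolas et al. [7]; we prove it because we need cost $(2N/p)^{O(p)}$ instead of $N^{O(p)}$, where $N$ is the dimension and $2p$ is the degree. The main new ingredient is the dimension reduction of Lemmas 5 and 6.

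## 2. PRELIMINARIES

For $\sigma\in S_n$, let $\sigma(a)$ be the rank of item $a$. The *gap* of a pair $e=\{a,b\}$ in $\sigma$ is $\mathrm{gap}_\sigma(e)=|\sigma(a)-\sigma(b)|$, and the pair is *adjacent* if its gap is $1$. The distance $\mathbb K(\pi,\sigma)$ counts the pairs on whose order $\pi$ and $\sigma$ disagree. We use the Diaconis–Graham inequality [6]:
$$\mathbb K(\pi,\sigma)\le\|\pi-\sigma\|_1\le2\,\mathbb K(\pi,\sigma).\tag{1}$$

The Mallows model $\mathcal M(\sigma,\beta')$ gives $\pi$ probability proportional to $q^{\mathbb K(\pi,\sigma)}$, where $q=\exp(-\beta')$. Samples come from $\sum_{i=1}^k w_i\mathcal M_i$, where $\mathcal M_i=\mathcal M(\sigma_i,\beta_i)$ and $q_i=\exp(-\beta_i)$. The algorithm knows $\beta,w\in(0,1]$ with $\beta_i\ge\beta$ and $w_i\ge w$ for all $i$. In particular $k\le1/w$.

Fix $\varepsilon\in(0,1]$ and put
$$m=\max\{m_0,\lceil2/\beta\rceil\},$$
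where $m_0$ is a sufficiently large integer depending only on $\varepsilon$. Then $q_i\le1-1/m$. We freely use inequalities that hold for large $m$. The positive constants $c,C$, and those in $O(\cdot)$, are absolute unless subscripted and may change from line to line. Running times count arithmetic operations and also bound the number of samples.

The following is the standard insertion description of the model [8, 9].

FACT 1. *Let $\pi$ be a Mallows permutation centered at the identity. Define*
$$r_a=|\{b>a:\pi(b)<\pi(a)\}|,\qquad l_a=|\{b<a:\pi(b)>\pi(a)\}|.$$
*The $r_a$ are independent, with $\Pr[r_a=j]\propto q^j$ for $0\le j\le n-a$. The $l_a$ are independent, with $\Pr[l_a=j]\propto q^j$ for $0\le j\le a-1$. We have $\pi(a)=a+r_a-l_a$ and $\mathbb K(\pi,\mathrm{id})=\sum_ar_a$. The normalizing constant is $Z_n=\prod_{j\le n}(1+q+\dots+q^{j-1})$.*

The two families in Fact 1 are not independent of each other, and we never need them to be.

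LEMMA 2. *Let $n\ge4m$, and let $\pi$ be a Mallows permutation with center $\sigma$ and $q\le1-1/m$.*

*(a) $\Pr[|\pi(a)-\sigma(a)|\ge x]\le2\exp(-x/m)$ for all $x>0$.*

*(b) Let $S=\sum_av_a\pi(a)$, where $v\in\{0,\pm1\}^n$ has at most $N$ nonzero entries, or let $S=\mathbb K(\pi,\sigma)$ and $N=n$. Then*
$$\Pr[|S-\mathbf ES|\ge x]\le4\exp\left(-c\min\left\{\frac{x^2}{m^2N},\frac xm\right\}\right).$$

*(c) $\mathbf E\pi(a)=R_q(\sigma(a))$ for an explicit function $R_q$ with $\frac14\le R_q(x+1)-R_q(x)\le1$. For $q,q'\in[0,1-1/m]$, we have $|R_q(x)-R_{q'}(x)|\le2m^2|q-q'|$.*

*(d) The function $\kappa(q)=\mathbf E\,\mathbb K(\pi,\sigma)$ has derivative at least $(n-1)/m^2$.*

*(e) Fix $j$ disjoint pairs that are adjacent in $\sigma$. With probability at least $(21m)^{-j}$, all of them are adjacent in $\pi$ and ordered as in $\sigma$.*

PROOF. Relabel so that $\sigma$ is the identity. Each $r_a$ and each $l_a$ is at least $x$ with probability at most $q^x\le\exp(-x/m)$. This gives (a). Bernstein's inequality for subexponential variables, applied separately to the $r_a$ and to the $l_a$, gives (b).

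Let $\lambda_J$ be the mean of the distribution proportional to $q^j$ on $\{0,\dots,J\}$. Then
$$R_q(x)=x+\lambda_{n-x}-\lambda_{x-1},\qquad\kappa(q)=\sum_{J<n}\lambda_J.$$
The derivative of $\lambda_J$ in $q$ is the variance divided by $q$. For $J\ge1$, the variance is at least the product of the probabilities of $0$ and $1$, hence at least $q/m^2$. It is at most $q(1+q)/(1-q)^2\le2qm^2$. This proves (d) and the last claim of (c).

For the increments, write $\lambda_J=q/(1-q)-u(J+1)$, where $u(z)=z/(q^{-z}-1)$. We have $u'(z)=g'(z\ln(1/q))$ for $g(y)=y/(\exp(y)-1)$. The function $g$ is decreasing and convex, with $g'(0)=-1/2$ and $g'(2)>-1/4$. So $\lambda_J-\lambda_{J-1}$ lies in $[0,1/2]$, and it is at most $1/4$ when $J\ge2m$. Now
$$R_q(x+1)-R_q(x)=1-(\lambda_{n-x}-\lambda_{n-x-1})-(\lambda_x-\lambda_{x-1}),$$
and one of $x,n-x$ is at least $2m$. This proves (c).

For (e), glue each pair into one object. The permutations in question correspond to permutations of $n-j$ objects. An inversion involving one glued object counts twice, and one involving two glued objects counts four times. The probability is therefore $(Z_{n-j}/Z_n)\,\mathbf E q^{S}$, where $S$ is the number of extra inversions and the expectation is over a Mallows permutation of the objects.

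We have $S\le\frac32\sum_{a\text{ glued}}(r_a+l_a)$, so $\mathbf ES\le3jq/(1-q)$. Jensen's inequality and $q\ln(1/q)\le1-q$ give $\mathbf Eq^S\ge\exp(-3j)$. Finally, $Z_{n-j}/Z_n\ge m^{-j}$. □

Next we give a test between two approximate centers that needs no knowledge of the parameter.

LEMMA 3. *Let $n\ge4m$. For $\tau\ne\tau'$ at distance $K$, there is an efficiently computable function $\Gamma_{\tau,\tau'}=-\Gamma_{\tau',\tau}$ on $S_n$ with the following properties. Swapping an adjacent pair changes it by at most $2$. If $\pi$ is a Mallows permutation with $q\le1-1/m$ whose center is within $K/200$ of $\tau$, then*
$$\Pr[\Gamma_{\tau,\tau'}(\pi)<K/100]\le4\exp(-cK/m^2).$$

PROOF. Give each of the $K$ pairs on which $\tau,\tau'$ disagree the weight $\mathrm{gap}_\tau(e)+\mathrm{gap}_{\tau'}(e)$. Build a matching $M$ of these pairs greedily, by decreasing weight, with a fixed rule for ties. Let $A$ and $A'$ be the sums of its gaps in $\tau$ and in $\tau'$.

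Each of the $K$ pairs meets a pair of $M$ of at least its own weight. An item lies in at most $2x$ pairs of weight at most $x$. Hence $K\le4(A+A')$.

Write the pairs of $M$ as $(a,b)$ with $\tau(a)<\tau(b)$, and define
$$\Gamma_{\tau,\tau'}(\pi)=\sum_{(a,b)\in M}(\pi(b)-\pi(a))-\frac{A-A'}8.$$
Antisymmetry and the bound for a swap are immediate. By Lemma 2(c) and (1), the expectation is at least
$$\frac A4-\frac K{100}-\frac{A-A'}8\ge\frac K{32}-\frac K{100}\ge\frac K{50}.$$
Apply Lemma 2(b) with $N=2K$. □

## 3. ARBITRARY MIXTURES

In this section the centers may be placed anywhere. A list $\mathcal L\subseteq S_n$ is a *$D$-cover* if every center is within $D$ of a member, every member is within $D$ of a center, and $|\mathcal L|\le(D/w)^2$. We show how to turn a $D$-cover into a $(D/2)$-cover whenever
$$D\ge D_0:=m^{2+\varepsilon}\ln(2/w).$$

Until Theorem 9, assume $n\ge4m$, and fix an integer $D\ge D_0$ and a $D$-cover $\mathcal L$. Put
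$$P=D/w,\qquad\chi=D/\ln P.$$
The ratio $\chi$ increases with $D$, and $\ln(D_0/w)\le(5\ln m+2)\ln(2/w)$. Therefore
$$m^{2+\varepsilon/2}\le\chi\le P.\tag{2}$$
Call a quantity *negligible* if it is at most $P^{O(1)}\exp(-cD/m^2)$. By (2), $D/m^2\ge m^{\varepsilon/2}\ln P$, so every negligible quantity below is at most $P^{-100}$.

For the analysis, fix one component, the *target*, with center $\sigma$ and $q$-value $q_*$. The procedures themselves do not depend on this choice.

### 3.1 Filtering the samples

Let $\rho=\sqrt{nD}+202D$. For any $\tau$ with $\mathbb K(\sigma_i,\tau)\le201D$, Lemma 2(b) and the triangle inequality show that $\pi\sim\mathcal M_i$ satisfies
$$|\mathbb K(\pi,\tau)-\kappa(q_i)|\le\rho\tag{3}$$
except with negligible probability.

Given $\tau\in\mathcal L$ and a number $y$, define the filter $\psi(\pi)=2^{-\mathrm{pen}(\pi)}$, where
$$\mathrm{pen}(\pi)=\max\Big\{0,\ \ |\mathbb K(\pi,\tau)-y|-2\rho,\ \max_{\tau'\in\mathcal L:\ \mathbb K(\tau,\tau')\ge200D}\Gamma_{\tau',\tau}(\pi)\Big\}.$$
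Swapping an adjacent pair changes $\psi$ by a factor of at most $4$. Call component $i$ *near* if $\mathbb K(\sigma_i,\tau)\le201D$ and $|\kappa(q_i)-y|\le4\rho$.

LEMMA 4. *Suppose $\mathbb K(\sigma,\tau)\le D$ and $|y-\kappa(q_*)|\le\rho$.*

*(a) The target is near, and its samples have $\psi=1$ except with negligible probability.*

*(b) If $i$ is not near, then $\mathbf E_{\mathcal M_i}\psi$ is negligible.*

*(c) From $y$ one can compute $q_0\in[0,1)$ such that every near $i$ has $0\le(q_i-q_0)\sqrt n\le Cm^2\sqrt D$.*

PROOF. Part (a) follows from (3), Lemma 3, and a union bound over $\mathcal L$.

For (b), suppose first that $\mathbb K(\sigma_i,\tau)>201D$. Some $\tau'\in\mathcal L$ is within $D$ of $\sigma_i$, and then $\mathbb K(\tau,\tau')\ge200D$. Lemma 3 gives $\mathrm{pen}\ge2D$ except with negligible probability. In the remaining case $|\kappa(q_i)-y|>4\rho$, and (3) gives $\mathrm{pen}\ge\rho\ge D$.

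For (c), let $q_0$ be the largest multiple of $1/n$ in $[0,1-1/m]$ with $\kappa(q_0)\le y-4\rho$, or $0$ if there is none. By Lemma 2(d), a near $i$ satisfies
$$0\le q_i-q_0\le\frac1n+\frac{8\rho m^2}{n-1}.$$
If $D\le n$, then $\rho\le203\sqrt{nD}$ and the claim follows. If $D>n$, use $q_i-q_0\le1$. □

### 3.2 Finding the descents

A *descent* is a pair that is adjacent in $\sigma$ and on which $\tau$ disagrees with $\sigma$. For $\varphi:[n]\to[0,1]$, write $\varphi(\{a,b\})=\max\{\varphi(a),\varphi(b)\}$. Put $B=m^{17}D$. We call $(\tau,\varphi)$ a *guide* if
$$\mathbb K(\sigma,\tau)\le D,\qquad\sum_a\varphi(a)^2\le B,\qquad\sum_{e\text{ descent}}\frac1{\varphi(e)}\le B.$$
In a guide, few items have a high score and few descents have a low one.

LEMMA 5. *There is a procedure, running in time $(nP)^{O(1)}$, that outputs a guide with probability at least $P^{-O(1)}$.*

PROOF. Choose $\tau$ uniformly from $\mathcal L$, draw a sample $\pi_0$, and set $y=\mathbb K(\pi_0,\tau)$. By (3), the hypotheses of Lemma 4 hold with probability at least $w/(2P^2)$. Assume that they do.

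Let $j_0$ be the least integer with $m^{j_0}\ge P^3$. Then $m^{j_0}\le P^4$ and $j_0\le D$. Below, $T$ denotes a set of at most $j_0$ disjoint pairs. We write $T+e$ for $T\cup\{e\}$ when $e$ is disjoint from the pairs of $T$, and sums over $e$ range over such pairs unless stated otherwise.

*The statistics.* Let $A_T$ be the set of permutations in which every pair of $T$ is adjacent and ordered oppositely to $\tau$. If all pairs of $T$ are adjacent in $\pi$, let $\pi^T\in A_T$ be obtained by swapping those that agree with $\tau$. If there are $j$ such pairs, set
$$X_T(\pi)=(-q_0)^j\,\psi(\pi^T).$$
For all other $\pi$, set $X_T(\pi)=0$. Note that $|X_T|\le1$.

Let $Q_i$ be the measure with masses $\psi(\pi)\mathcal M_i(\pi)$. An adjacent swap multiplies $\mathcal M_i(\pi)$ by $q_i$ or by $1/q_i$. Summing over the $2^{|T|}$ ways to swap pairs of $T$ gives
$$F_i(T):=\mathbf E_{\mathcal M_i}X_T=Q_i(A_T)\prod_{e\in T}\nu_i(e),\tag{4}$$
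where
$$\nu_i(e)=\begin{cases}1-q_0q_i&\text{if $\sigma_i$ and $\tau$ disagree on }e,\\ 1-q_0/q_i&\text{otherwise.}\end{cases}$$
For near $i$, all these factors are nonnegative. Define $F(T)=\sum_{i\text{ near}}w_iF_i(T)\in[0,1]$.

*An upper bound on extensions.* Fix a near $i$ and a set $T$ with $|T|<j_0$. For each of the at most $201D$ pairs on which $\sigma_i$ and $\tau$ disagree, (4) gives $F_i(T+e)\le F_i(T)$.

For any other $e$, let $A'_e\subseteq A_T$ consist of the permutations in which $e$ is adjacent and ordered as in $\tau$. Put $\alpha_e=Q_i(A'_e)/Q_i(A_T)$. Swapping $e$ is a bijection from $A'_e$ to $A_{T+e}$. It multiplies $\mathcal M_i$ by $q_i$ and $\psi$ by at most $4$. Hence
$$F_i(T+e)\le4(q_i-q_0)\,\alpha_e\,F_i(T).$$
A permutation has fewer than $n$ adjacent pairs, so $\sum_e\alpha_e^2\le\sum_e\alpha_e\le n$. By Lemma 4(c), the vector $(F_i(T+e))_e$ thus has Euclidean norm at most $Cm^2\sqrt D\,F_i(T)$. The triangle inequality over near $i$ yields
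$$\sum_eF(T+e)^2\le\tfrac14m^6D\,F(T)^2.\tag{5}$$

*A lower bound for the target.* Call $T$ *good* if all its pairs are descents. Put $W_j=(w/4)m^{-3j}$ and $\eta=P^{-13}$, so that $W_j\ge2\eta$ for $j\le j_0$.

Let $T$ be good, with $|T|=j$. For the target, each factor $\nu(e)$ in (4) is at least $1/m$. By Lemmas 2(e) and 4(a), its measure of $A_T$ is at least $\frac12m^{-2j}$. Since the other near components contribute nonnegatively,
$$F(T)\ge2W_j.\tag{6}$$

*Estimation.* We have $|X_T|\le4^{j_0}\psi\le P^4\psi$. By Lemma 4(b), the components that are not near contribute negligibly to $\mathbf EX_T$. Draw $P^{O(1)}\log n$ samples and let $\widehat F(T)$ be the empirical mean of $X_T$. By Hoeffding's inequality and a union bound over the at most $n^{2j_0}$ sets, with probability at least $1/2$ we have $|\widehat F(T)-F(T)|\le\eta$ for all $T$. Assume this too.

Set $G(T)=\max\{0,\widehat F(T)-\eta\}$, so that $F-2\eta\le G\le F$. By (6), a good $T$ has $G(T)\ge F(T)/2\ge W_{|T|}$. If also $|T|<j_0$, then by (5) the ratios $f_e=G(T+e)/G(T)$ satisfy
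$$\sum_ef_e^2\le m^6D.\tag{7}$$

*The walk.* Start from $T_0=\emptyset$. For $j_0$ steps, move from $T$ to $T+e$ with probability proportional to $G(T+e)^2$, halting if no move is possible. Each step evaluates $G$ on at most $n^2$ sets.

Call a good $T$ with $|T|<j_0$ *saturated* if
$$\sum_{\substack{e\text{ descent}\\ \text{disjoint from }T}}\frac1{f_e}\le m^{16}D.$$
We claim that the walk visits a saturated set with probability at least $P^{-3}$. Define
$$\Phi(T)=m^{-|T|}\big(W_{|T|}/G(T)\big)^3$$
for good $T$, and $\Phi(T)=0$ otherwise. Then $\Phi(T)\le m^{-|T|}$ and $\Phi(\emptyset)\ge(w/4)^3\ge2P^{-3}$.

Suppose $T$ is good, $|T|<j_0$, and $T$ is not saturated. Then some descent can be added, so the walk does not halt. Adding a descent $e$ multiplies $\Phi$ by $m^{-10}f_e^{-3}$. By (7), the expected value of $\Phi$ after one step is at least
$$\Phi(T)\sum_{\substack{e\text{ descent}\\ \text{disjoint from }T}}\frac{f_e^2}{m^6D}\cdot\frac{1}{m^{10}f_e^{3}}\ \ge\ \Phi(T).$$
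So $\Phi$ is a submartingale until the first time the set is saturated, is not good, or has size $j_0$. In these three cases $\Phi$ is at most $1$, equal to $0$, and at most $P^{-3}$, respectively. Optional stopping proves the claim.

*The output.* Choose $j$ uniformly from $\{0,\dots,j_0-1\}$ and take $T=T_j$, aborting if $T_j$ is undefined or $G(T)=0$. Set $\varphi(a)=1$ on the items of $T$. On the other items set $\varphi(a)=\min\{1,\max_{e\ni a}f_e\}$, where an empty maximum is $0$.

If $T$ is saturated, (7) gives $\sum_a\varphi(a)^2\le2j_0+2m^6D\le B$. There are at most $D$ descents, so the sum of $1/\varphi(e)$ over all of them is at most $D+m^{16}D\le B$. Thus $(\tau,\varphi)$ is a guide. Each event we required has conditional probability at least $P^{-O(1)}$. □

### 3.3 Reducing the dimension

One descent can account for many disagreements, for instance when a long block has moved. We correct disagreements with a large gap by using a single sample. Almost all the others involve only a small set of items. Put $N=m^{99}D$.

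LEMMA 6. *Given a guide and an independent sample $Y$ from the target, one can compute in time $n^{O(1)}$ a set $V$ of at most $N$ items, and integers $\hat\sigma(a)$ for $a\notin V$, such that with probability at least $1/2$,*
$$\sum_{a\notin V}|\hat\sigma(a)-\sigma(a)|\le32D/m.$$

PROOF. Let $\gamma=m^9$, so that $B/\gamma^2=D/m$. For a pair $e$, put $H_Y(e)=\max\{\gamma,\mathrm{gap}_Y(e)\}$. *Flag* $e$ if some item $z$ has $\varphi(z)\ge H_Y(e)^{-4}$ and lies within $2H_Y(e)$ positions of both items of $e$ in $Y$.

Let $V$ consist of the items that lie, in $Y$, within $2\gamma$ positions of some $z$ with $\varphi(z)\ge\gamma^{-4}$. For any $h$, at most $Bh^8$ items have $\varphi\ge h^{-4}$. Hence $|V|\le5B\gamma^9\le N$. Every flagged pair with $\mathrm{gap}_Y(e)\le\gamma$ is contained in $V$.

Orient each flagged pair with $\mathrm{gap}_Y(e)>\gamma$ as in $Y$, and every other pair as in $\tau$. Let $\hat\sigma(a)$ be one plus the number of items oriented before $a$. A wrongly oriented pair that is not contained in $V$ is of one of the two kinds below. To count them, relabel so that $\sigma$ is the identity, and call $|Y(a)-a|$ the displacement of $a$.

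*Unflagged pairs on which $\tau$ is wrong.* Let $\tau$ be wrong on $e=\{a,b\}$, where $b-a=h>0$, and put $H=\max\{\gamma,h\}$. The interval $[a,b]$ contains a descent. Fix one, and let $z_e$ be its item of larger score.

At most $4B/H^4$ descents have score below $4H^{-4}$, and each descent lies in at most $h$ intervals with $b-a=h$. So the number of such pairs $e$ with $\varphi(z_e)<4H^{-4}$ is at most
$$\sum_{h\le\gamma}\frac{4Bh}{\gamma^4}+\sum_{h>\gamma}\frac{4B}{h^3}\le\frac{6D}m.$$

Now let $\varphi(z_e)\ge4H^{-4}$. If $a$, $b$, and $z_e$ all have displacement at most $H/8$, then $H_Y(e)\ge3H/4$, and $z_e$ is within $5H/4$ positions of $a$ and $b$ in $Y$. In that case $e$ is flagged. By Lemma 2(a), these pairs contribute at most $6D\exp(-\gamma/(8m))\le D/m$ in expectation.

*Flagged pairs with $\mathrm{gap}_Y(e)=h>\gamma$ on which $Y$ is wrong.* Such a pair has an item $a$ of displacement at least $h/2$. This item satisfies $|Y(a)-Y(z)|\le2h$ for one of the at most $Bh^8$ items $z$ with $\varphi(z)\ge h^{-4}$.

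Fix $z$. If $d=|a-z|>4h$, then $a$ or $z$ must have displacement at least $d/4$. By Lemma 2(a), the expected number of possible items $a$ is at most
$$18h\exp(-h/(2m))+\sum_{d>4h}8\exp(-d/(4m))\le50h\exp(-h/(2m)).$$
Each item lies in at most two pairs of gap $h$ in $Y$. The expected number of pairs of this kind is therefore at most
$$\sum_{h>\gamma}100Bh^9\exp(-h/(2m))\le D/m.$$

The two kinds together have expected size at most $8D/m$. By Markov's inequality, there are at most $16D/m$ such pairs with probability at least $1/2$. Each contributes at most $2$ to the sum in the statement. □

### 3.4 Estimating a mean

On $V$, we estimate the mean rank vector of the target and treat the other components as outliers.

LEMMA 7. *Let $1\le p\le N$ be integers and let $b>0$. Suppose a mixture on $\mathbb R^N$ has a component of weight at least $w$ that is distributed as $\mu+\xi+\xi'+\zeta$. Assume that each of $\xi,\xi'$ has independent mean-zero coordinates in $[-b,b]$, and that $\mathbf E\|\zeta\|^2\le pb^2$. The three vectors may depend on one another. In time $(2N/p)^{O(p)}w^{-O(1)}$, one can output $\hat\mu$ such that with probability at least $w/10$,*
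$$\|\hat\mu-\mu\|^2\le Cpb^2(N/w)^{C/p}.$$

PROOF. Scale so that $b=1$. For polynomials in $\theta\in\mathbb R^N$, write $f\preceq g$ if $g-f$ is a sum of squares. We use two facts.

(i) For linear forms $f,g$, we have $(f+g)^{2p}\preceq4^p(f^{2p}+g^{2p})$, because nonnegative binary forms are sums of squares.

(ii) For a symmetric tensor $S$ of order $2p$, we have $\langle S,\theta^{\otimes2p}\rangle\preceq\|S\|_F\|\theta\|^{2p}$. To see this, view $S$ as a symmetric matrix acting on $\theta^{\otimes p}$.

*The sample.* Draw $s=\lceil C(4N/p)^{2p}/w\rceil$ points $x_1,\dots,x_s$, with $C$ large. Let $I_0$ index the points of the given component. Let $I\subseteq I_0$ index those with $\|\zeta_u\|^2\le100p$, and let $\bar x$ be their average. We have $|I_0|\ge ws/2$ with probability at least $0.99$. Markov's inequality, used twice, gives $|I|\ge0.9|I_0|$ with probability at least $0.9$. In that case $\alpha:=|I|/s\ge0.45w$. Any two points of $I$ are within distance $24\sqrt N$.

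Condition on $I_0$. For distinct $u,v\in I_0$, the coordinates of $\xi_u-\xi_v$ are independent, symmetric, and bounded by $2$. The polynomial $\mathbf E\langle\theta,\xi_u-\xi_v\rangle^{2p}$ thus contains only monomials that are squares. Its coefficients are at most those for Gaussian coordinates of variance $4$, so it is $\preceq(8p)^p\|\theta\|^{2p}$.

In the tensor $|I_0|^{-2}\sum_{u,v\in I_0}(\xi_u-\xi_v)^{\otimes2p}$, terms with disjoint indices are independent, and each term has Frobenius norm at most $(4N)^p$. Its expected squared deviation from its mean is at most $4(4N)^{2p}/|I_0|$. With probability at least $0.99$, the deviation is therefore at most $p^p$. The same holds for $\xi'$. Applying (i) and (ii), we obtain
$$\frac1{s^2}\sum_{u,v\in I}\langle\theta,x_u-x_v\rangle^{2p}\preceq\Lambda\|\theta\|^{2p},\qquad\Lambda=(Cp)^p.\tag{8}$$

The vector $|I_0|^{-1}\sum_{u\in I}\xi_u$ has an expectation of norm at most $1$, by Cauchy–Schwarz. Its mean squared deviation is at most $N/|I_0|\le1$. The same holds for $\xi'$. Altogether, with probability at least $0.8$, we have $\alpha\ge0.45w$, inequality (8), and $\|\bar x-\mu\|\le C\sqrt p$. Assume these.

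*The program.* Let $J=\lceil100/w^2\rceil$. Consider weights $\omega_{uv}\in[0,1]$ that vanish when $\|x_u-x_v\|>24\sqrt N$ and that satisfy
$$\frac1{s^2}\sum_{u,v}\omega_{uv}\langle\theta,x_u-x_v\rangle^{2p}\preceq J\Lambda\|\theta\|^{2p}.\tag{9}$$
Maximize $s^{-2}\sum\omega_{uv}$ to within $1/J$. This is a bounded, strictly feasible semidefinite program whose Gram matrix has order $\binom{N+p-1}p\le(6N/p)^p$. It can be solved in the stated time.

By (8), the weights $\frac J{J+1}\max\{\omega,\mathbf 1_{I\times I}\}$ are also feasible. Comparing objective values gives
$$\frac1{s^2}\sum_{u,v\in I}(1-\omega_{uv})\le\frac2J\le\frac{\alpha^2}{10}.\tag{10}$$

*Rounding.* Choose $u$ uniformly from $[s]$ and output $\hat\mu=\sum_v\omega_{uv}x_v/\sum_v\omega_{uv}$, aborting if the denominator is $0$. Put $\delta=\alpha/\sqrt N$, and call $v$ *thin* if $\sum_{u'\in I}\omega_{u'v}<\delta|I|$. By (10) and Markov's inequality, at least a $0.7$ fraction of the indices $u\in I$ satisfy
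$$\sum_v\omega_{uv}\ge\alpha s/2,\qquad\sum_{v\text{ thin}}\omega_{uv}\le10\delta s.$$
Fix such a $u$. Every $v$ with $\omega_{uv}>0$ has $\|x_v-\bar x\|\le48\sqrt N$. So the thin points contribute a vector of norm $O(1)$ to $\hat\mu-\bar x$.

Let $\theta$ be any unit vector. By Jensen's inequality and (8), the average of $\langle\theta,x_{u'}-\bar x\rangle^{2p}$ over $u'\in I$ is at most $\Lambda/\alpha^2$. Together with (9), this gives
$$\frac\delta s\sum_{v\text{ not thin}}\langle\theta,x_v-\bar x\rangle^{2p}\le\frac1{s|I|}\sum_{u'\in I}\sum_v\omega_{u'v}\langle\theta,x_v-\bar x\rangle^{2p}\le4^p\Big(\frac{J\Lambda}\alpha+\frac\Lambda{\alpha^2}\Big).$$
Each point has weight at most $2/(\alpha s)$ in $\hat\mu$. By Hölder's inequality, the points that are not thin contribute at most $C\sqrt p\,(N/w)^{C/p}$ to $\langle\theta,\hat\mu-\bar x\rangle$. This holds for every $\theta$, which proves the error bound. The success probability is at least $0.8\cdot0.7\cdot0.45w\ge w/10$. □

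### 3.5 Locating the centers

LEMMA 8. *From a $D$-cover with $D\ge D_0$, one can compute a $(D/2)$-cover in time $n^{O(1)}P^{O(1/\varepsilon)}$, with failure probability at most $3/D$.*

PROOF. We first describe a trial that, for each fixed target, outputs a permutation within $D/500$ of $\sigma$ with probability at least $P^{-O(1)}$. Every stage uses fresh samples.

Run Lemma 5. Draw a sample $Y$ and run the procedure of Lemma 6, aborting if $|V|>N$. With probability at least $P^{-O(1)}$, we have a guide, $Y$ comes from the target, and the conclusion of Lemma 6 holds.

Next apply Lemma 7 to the vectors $(\pi(a))_{a\in V}$, padded with zeros to length $N$. Use
$$p=\Big\lceil\frac{C_1\ln P}{\varepsilon\ln\chi}\Big\rceil,\qquad b=m\big(3+\ln(N/p)\big),$$
where $C_1$ is a large absolute constant.

To check the hypothesis, apply Fact 1 to the target. Let $\xi_a$ and $\xi'_a$ be the centered versions of $\min\{r_a,b\}$ and $-\min\{l_a,b\}$, and let $\zeta$ be the centered remainder. Then $\mu_a=R_{q_*}(\sigma(a))$. The geometric tails give
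$$\mathbf E\|\zeta\|^2\le8m^2N\exp(-b/m)\le pb^2.$$

By (2), we have $p\le\ln P\le N$ and $N/p\le m^{99}\chi\ln\chi\le\chi^{101}$. So the cost of Lemma 7 is $\chi^{O(p)}w^{-O(1)}=P^{O(1/\varepsilon)}$, and $b=O(m\ln\chi)$. Also $N/w\le P^{100}$, so the choice of $C_1$ ensures $(N/w)^{C/p}\le\chi^{\varepsilon/20}$. With probability at least $w/10$,
$$\|\hat\mu-\mu\|^2\le Cm^2(\ln P)(\ln\chi)^2\chi^{\varepsilon/20}\le Dm^2\chi^{\varepsilon/10-1}\le Dm^{-\varepsilon/4},$$
where the last step uses (2).

Choose $\hat q$ uniformly among the multiples of $1/(m^2N)$ in $[0,1-1/m]$. With probability at least $1/(m^2N)$, it is within $1/(m^2N)$ of $q_*$. By Lemma 2(c), the vector $\mu'_a=R_{\hat q}(\sigma(a))$ then satisfies $\|\mu'-\mu\|\le1$.

For $a\in V$, let $\hat\sigma(a)$ be the rank $x$ that minimizes $|R_{\hat q}(x)-\hat\mu_a|$. Lemma 2(c) gives $|\hat\sigma(a)-\sigma(a)|\le8|\hat\mu_a-\mu'_a|$. The left side is an integer, so it is at most its square. Adding the bound of Lemma 6 for the other items,
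$$\|\hat\sigma-\sigma\|_1\le128(Dm^{-\varepsilon/4}+1)+32D/m\le D/1000.$$
The trial outputs the permutation that sorts the items by $\hat\sigma$. It is a closest permutation to $\hat\sigma$ in $\ell_1$, so by (1) it is within Kendall distance $D/500$ of $\sigma$.

Repeat the trial $P^{O(1)}$ times to obtain a set $\mathcal C$ of candidates. Except with probability $1/P$, every center is within $d=D/500$ of a candidate.

It remains to shorten the list. Draw $\lceil(2/w)\ln P\rceil\le(D/(2w))^2$ samples. Except with probability $1/P$, they include a sample from every component. For each of these samples $\pi$, select a candidate $\hat\tau$ that minimizes
$$\mathrm{rad}(\tau)=\max\{\mathbb K(\tau,\tau'):\tau'\in\mathcal C\setminus\{\tau\},\ \Gamma_{\tau,\tau'}(\pi)\le0\},$$
where an empty maximum is $0$.

Let $\tau^*\in\mathcal C$ be within $d$ of the center that generated $\pi$. By Lemma 3, $\mathrm{rad}(\tau^*)\le200d$ except with negligible probability, and then $\mathrm{rad}(\hat\tau)\le200d$ as well. If $\hat\tau\ne\tau^*$, one of $\Gamma_{\hat\tau,\tau^*}(\pi)$ and $\Gamma_{\tau^*,\hat\tau}(\pi)$ is nonpositive, so $\mathbb K(\hat\tau,\tau^*)\le200d$. Thus $\hat\tau$ is within $201d\le D/2$ of that center. The selected candidates form the required cover. □

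THEOREM 9. *Fix $\varepsilon\in(0,1]$. There is an algorithm that is given $\beta,w\in(0,1]$ and samples from any Mallows mixture with $\beta_i\ge\beta$ and $w_i\ge w$ for all $i$. It runs in time $(n/w)^{O(1/\varepsilon)}$ and outputs a list of $O_\varepsilon(w^{-1}\log(2/(\beta w)))$ permutations. With probability at least $0.99$, every center is within distance*
$$D_0=O_\varepsilon\big(\beta^{-2-\varepsilon}\log(2/w)\big)$$
*of a member of the list, and every member is within $D_0$ of a center.*

PROOF. Let $D$ be the least power of two that is at least $n^2$. The identity alone is a $D$-cover. While $D\ge D_0$, apply Lemma 8 and halve $D$.

If any round is executed, then $2n^2\ge D_0\ge32m^2$, so the standing assumption $n\ge4m$ holds. There are $O(\log n)$ rounds, each with $P\le2n^2/w$. Their failure probabilities sum to at most $6/D_0\le0.01$. The last round has $D<2D_0$, which gives the bound on the size of the list. □

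## 4. WELL-SEPARATED MIXTURES

From now on $k\ge2$, and $\Delta=\min_{i\ne j}\mathbb K(\sigma_i,\sigma_j)$ denotes the separation.

We use one more elementary property. If a Mallows permutation reverses a pair of its center, then exchanging the two items lowers its distance to the center by at least $1$. The decrease is exactly $1$ if the pair is adjacent in the center. Hence
$$\Pr[\text{a given pair is reversed}]\le\frac q{1+q},\tag{11}$$
with equality for pairs that are adjacent in the center.

### 4.1 Unknown centers

THEOREM 10. *For every $\varepsilon\in(0,1]$ there are constants $C_\varepsilon,c_\varepsilon>0$ and an algorithm with the following guarantee. It is given $\beta,w\in(0,1]$ and samples from a Mallows mixture with $k\ge2$, $\beta_i\ge\beta$, $w_i\ge w$, and*
$$\Delta\ge C_\varepsilon\,\beta^{-2-\varepsilon}\ln(2/w).$$
*It runs in time $(n/w)^{O(1/\varepsilon)}$. With probability at least $0.98$, it outputs the exact set of centers and a polynomial-time classifier. For every $i$, the classifier assigns a fresh sample of $\mathcal M_i$ to $\sigma_i$ except with probability at most $4k\exp(-c_\varepsilon\beta^2\Delta)$.*

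PROOF. Choose $C_\varepsilon$ so that $\Delta\ge300D_0$. Since $\Delta\le n^2$, this forces $n\ge4m$.

Compute the list of Theorem 9. Members close to the same center are within $2D_0$ of each other. Members close to different centers are at distance at least $\Delta-2D_0\ge298D_0$. We can therefore read off $k$ and choose representatives $\tau_1,\dots,\tau_k$ with $\mathbb K(\tau_i,\sigma_i)\le D_0$.

Assign $\pi$ to $i$ if $\Gamma_{\tau_i,\tau_j}(\pi)>0$ for all $j\ne i$. By antisymmetry there is at most one such $i$; if there is none, assign $\pi$ arbitrarily. By Lemma 3, a sample of any component is assigned incorrectly with probability at most
$$\delta:=4k\exp(-c\Delta/m^2)\le\frac4w\Big(\frac w2\Big)^{300cm^\varepsilon}\le\frac w{100m}.$$
Since $m=O_\varepsilon(1/\beta)$, this gives the stated error bound.

To find the centers exactly, suppose $\sigma_i(a)<\sigma_i(b)$. By (11), a sample $\pi$ of the mixture satisfies
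$$\mathbf E\big[\mathbf 1[\pi\text{ is assigned to }i]\cdot\operatorname{sign}(\pi(b)-\pi(a))\big]\ge\frac w{2m}-\delta\ge\frac w{4m}.$$
With $O(m^2w^{-2}\log(n/w))$ further samples, all these empirical means have the correct sign with probability at least $0.99$. The signs determine every $\sigma_i$. □

In particular, once the algorithm has succeeded, separation
$$C'_\varepsilon\big(\beta^{-2-\varepsilon}\ln(2/w)+\beta^{-2}\ln t\big)$$
suffices to label all of $t$ further samples correctly with probability $0.99$. For $t$ at least a fixed polynomial in $n/w$, this improves on the separation $n\log(nt)/\beta$ of [3] by removing the factor $n$, at the price of a larger power of $1/\beta$. The next theorem shows that the power $2$ cannot be avoided in a bound that is independent of $n$.

### 4.2 Known centers

THEOREM 11. *Let $k\ge16$, $\beta\in(0,1]$, and $n\ge\beta^{-2}k\ln k$. There is a uniform mixture of $k$ Mallows models with common parameter $\beta$ and $\Delta\ge\frac12\beta^{-2}\ln k$ for which every classifier mislabels a random sample with probability at least $1/2$. This holds even if the classifier knows the mixture.*

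PROOF. Let $h=\lfloor\ln k/(2\beta^2)\rfloor\ge1$. Take $kh$ disjoint pairs that are adjacent in the identity, and split them into $k$ groups of size $h$. Let $\sigma_i$ reverse the pairs of group $i$. Then $\Delta=2h\ge\frac12\beta^{-2}\ln k$.

By the equality case of (11),
$$\mathrm{KL}\big(\mathcal M(\sigma_i,\beta)\,\|\,\mathcal M(\mathrm{id},\beta)\big)=\beta h\tanh(\beta/2)\le\frac{\ln k}4.$$
The mutual information between a sample and its label is at most the average of these divergences. Fano's inequality bounds the error probability from below by
$$1-\frac{(\ln k)/4+\ln2}{\ln k}\ge\frac12.\qquad\square$$

## 5. CONCLUSIONS

For weights at least $1/\mathrm{poly}(k)$, a polynomial-time algorithm that knows neither the centers nor the parameters can cluster at separation $O_\varepsilon(\beta^{-2-\varepsilon}\log k)$. In the worst case, an unbounded algorithm that knows the whole mixture needs separation $\Omega(\beta^{-2}\log k)$.

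Three questions remain. First, we do not know whether the factor $\beta^{-\varepsilon}$ can be removed while keeping the exponent of the running time independent of $\beta$. Second, Theorem 11 concerns clustering, and it does not determine the separation at which the centers alone can be recovered in such time. Third, our polynomial has a very large degree, and it would be useful to obtain the same guarantee from a practical algorithm.
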